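# Classical Verification Functions and Second-Order Sensitivity Relations in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the Mayer problem, superjets of the value function propagate backward along optimal trajectories and subjets propagate forward. We ask whether these bounds come from a classical subsolution of the Hamilton–Jacobi equation that certifies optimality. We work on a finite horizon, without state constraints, with a fixed control set and bounded data whose first derivatives in time and state are bounded and uniformly continuous. We prove that a $C^1$ verification function exists if and only if the value function is differentiable in the state at the initial point. If the derivatives of the data are Lipschitz, a $C^{1,1}$ verification function exists if and only if there is a subjet at that point, hence for almost every initial state. Neither smoothness nor strict convexity of the Hamiltonian is assumed. For data measurable in time, the same statements hold with regularity in the state only. A bilinear example has no $C^2$ verification function for an open set of initial states.

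**Key words:** Optimal control; Verification function; Sensitivity relations; Second-order adjoint; Semiconcavity; Ilmanen's lemma.

**AMS subject classification:** 49K15, 49L20, 49J52.

## 1 Introduction

Let $V(t_0,x_0)$ be the infimum of $\varphi(x(1))$ over the solutions of

$$\dot x(t)=f(t,x(t),u(t)),\qquad u(t)\in U(t)\quad\text{a.e.},\tag{1.1}$$

with $x(t_0)=x_0$. Given an optimal process $(\bar x,\bar u)$, write $[t]=(t,\bar x(t),\bar u(t))$. The first- and second-order adjoint equations are

$$-\dot{\bar p}=f_x[t]^T\bar p,\qquad \bar p(1)=-\nabla\varphi(\bar x(1)),\tag{1.2}$$

$$-\dot W=f_x[t]^TW+Wf_x[t]+\bar p^{\,T}f_{xx}[t].\tag{1.3}$$

Frankowska and Hoehener [11, Thms. 4.1 and 4.2] proved that $(-\bar p(t),-W(t))$ is a superjet of $V(t,\cdot)$ at $\bar x(t)$ when $W(1)=-\varphi''(\bar x(1))$. They also proved that a subjet at $(t_0,x_0)$ is carried forward by the same equations. One subjet therefore traps $V(t,\cdot)$ between two paraboloids along the whole optimal trajectory. Their proofs use no regularity of the maximized Hamiltonian

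$$H(t,x,p)=\sup_{u\in U(t)}\langle p,f(t,x,u)\rangle .$$

When $H$ is smooth for $p\neq0$ and $\bar p\ne0$, Cannarsa, Frankowska and Scarinci [4] deduce from a subjet that $V$ is $C^2$ near the trajectory. This fails for general systems. If $\dot x_1=\dot x_2=0$, $\dot x_3=ux_1x_2$, $|u|\le1$ and $\varphi=x_3$, then $V=x_3-(1-t)|x_1x_2|$. There is a subjet at $x=0$, but for $t<1$ every neighborhood of $x=0$ contains points of nondifferentiability.

We ask whether the two paraboloids are nevertheless the trace of a smooth function that certifies optimality. Such a certificate is a classical *verification function*, in the sense of Carathéodory and Krotov [15]. It is a $C^1$ function $\Phi$ with

$$\Phi_t\ge H(t,x,-\nabla_x\Phi),\qquad \Phi(1,\cdot)\le\varphi,\qquad \Phi(t_0,x_0)=V(t_0,x_0).\tag{1.4}$$

The usual converses of the verification theorem give up smoothness or exactness. Clarke and Vinter [7] obtain Lipschitz verification functions; see also Dmitruk [8]. Vinter [20] represents the value as a supremum over smooth subsolutions, which need not be attained. Smooth verification functions are typically built locally from fields of extremals, under assumptions on the structure of the optimal control [19].

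We give a necessary and sufficient condition that involves only the initial point. Suppose that $U$ is fixed and that the data are bounded, with bounded and uniformly continuous derivatives in $(t,x)$.

* Problem (1.4) has a $C^1$ solution if and only if $V(t_0,\cdot)$ is differentiable at $x_0$. For a control-affine system with $U$ compact and convex, this holds whenever the optimal control is unique.
* If the derivatives of the data are Lipschitz, (1.4) has a $C^{1,1}$ solution if and only if $V(t_0,\cdot)$ has a subjet at $x_0$. Moreover, for each large $\lambda$ there is one subsolution with $C^{1,1}$ norm $O(\lambda)$ that equals $V$ outside a fraction $O(1/\lambda)$ of each unit ball, at every time.

The optimal control may be singular, chattering or merely measurable. We also treat general moduli of continuity, measurable time dependence and fixed endpoints, and we show that $C^{1,1}$ cannot be replaced by $C^2$.

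The closest results belong to weak KAM theory. For Tonelli Hamiltonians, Fathi and Siconolfi [9] constructed $C^1$ critical subsolutions and Bernard [1] constructed $C^{1,1}$ ones. See [3] for semiconcave costs in discrete time and [17] for a Lorentzian regularization theorem. Bernard's method relies on the smoothing effect of the Lax–Oleinik semigroups. A general control system has no such effect, since its Hamiltonian may be linear in $p$ or have corners. Our results concern finite horizons, so they do not contain these stationary theorems.

We replace $V(t,\cdot)$ by its largest semiconvex minorant. That this operation preserves semiconcavity is the idea behind the proofs of Ilmanen's insertion lemma [12] in [10] and [16]; see also [2, 14]. The new point is that it also preserves the Hamilton–Jacobi inequality *exactly*, provided the semiconvexity constant grows in time at a suitable rate. This is a global form of the forward propagation of subjets in [11].

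Section 2 fixes the notation and assumptions. Section 3 states the existence theorems, and Section 4 relates them to the second-order adjoint. Section 5 contains the main construction. Sections 6 and 7 complete the proofs.

## 2 Problem statement and notations

### 2.1 Preliminaries

A *modulus* is a continuous, concave, nondecreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$ and $\omega(1)=1$. It is subadditive and satisfies $\omega(r)\ge\min(r,1)$ and $\omega(\mu r)\le\mu\omega(r)$ for $\mu\ge1$.

For a differentiable map $g$, let $\|g\|_{1,\omega}$ be the least $b$ such that

$$|g|\le b,\qquad \|g'\|\le b,\qquad \|g'(x)-g'(y)\|\le b\,\omega(|x-y|).$$

We write $g\in\mathcal C^{1,\omega}$ if this number is finite, and $g\in\mathcal C^{1,1}$ when $\omega(r)=r$.

For $\theta\in[0,1]$ and $h\in\mathbb R^N$ set

$$\delta_{\theta,h}g(x)=\theta g(x+(1-\theta)h)+(1-\theta)g(x-\theta h)-g(x),\qquad e(\theta,h)=\theta(1-\theta)|h|\,\omega(|h|).$$

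**Definition.** The class $\mathcal K(a)$ consists of the $a$-Lipschitz functions $g:\mathbb R^N\to\mathbb R$ such that $\delta_{\theta,h}g\ge-a\,e(\theta,h)$ for all $\theta,h$.

Thus $\mathcal K(a)$ is a class of semiconvex functions [5]. For $\omega(r)=r$, the inequality says that $g+a|\cdot|^2$ is convex.

**Definition.** A vector $q$ is an *$\omega$-subgradient* of $g$ at $x$ if $g(x)$ is finite and, for some $K$ and all small $h$,

$$g(x+h)\ge g(x)+\langle q,h\rangle-K|h|\,\omega(|h|).$$

A pair $(q,Q)$, with $Q$ symmetric, is a *subjet* of $g$ at $x$ if

$$g(x+h)\ge g(x)+\langle q,h\rangle+\tfrac12\langle Qh,h\rangle+o(|h|^2).$$

The reverse inequality defines *superjets*. The sets of subjets and superjets are denoted by $J^{2,-}g(x)$ and $J^{2,+}g(x)$. For $\omega(r)=r$, an $\omega$-subgradient exists if and only if a subjet does.

### 2.2 Problem statement and assumptions

Fix a modulus $\omega$. The state space is $\mathbb R^n$, and controls are measurable selections of $U(\cdot)$.

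**(A1)**

(a) $U:[0,1]\rightsquigarrow\mathbb R^m$ is measurable with closed nonempty values. The map $f$ is measurable in $t$ and continuous in $u$.

(b) There is an integrable function $k$ with $\|f(t,\cdot,u)\|_{1,\omega}\le k(t)$ for all $t$ and all $u\in U(t)$.

(c) $\varphi\in\mathcal C^{1,\omega}(\mathbb R^n)$.

**(A2)** Assumption (A1) holds with $U$ and $k$ constant, $f$ is defined for all $t\in\mathbb R$, and $\|f(\cdot,\cdot,u)\|_{1,\omega}\le k$ for all $u\in U$.

If the data and their first derivatives are bounded and the derivatives are uniformly continuous, uniformly in $u$, then these bounds hold for some $\omega$.

Let $X^u_{s,t}(x)$ be the state at time $t$ of the solution of (1.1) that equals $x$ at time $s$. Both orders of $s$ and $t$ are allowed. Put

$$\kappa(s,t)=\Big|\int_s^tk\Big|,\qquad c=(1+\|\varphi\|_{1,\omega})\,e^{3\kappa(0,1)} .$$

The letter $C$ denotes constants that depend only on $\kappa(0,1)$.

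**Definition.** A function $w(t,x)$ is a *subsolution* if $t\mapsto w(t,x(t))$ is nondecreasing along every trajectory of (1.1). A *verification function* for $(t_0,x_0)$ is a subsolution $\Phi$ on $[t_0,1]\times\mathbb R^n$ with $\Phi(1,\cdot)\le\varphi$ and $\Phi(t_0,x_0)=V(t_0,x_0)$.

Under (A2), a $C^1$ function is a subsolution exactly when it satisfies the differential inequality in (1.4) everywhere. The value function is a subsolution. Every subsolution with $w(1,\cdot)\le\varphi$ satisfies $w\le V$. Hence a verification function is constant along each optimal trajectory from $(t_0,x_0)$.

**Remark 2.1.** Suppose that the bounds hold only for $x$ in bounded sets and that $|f|\le k(t)(1+|x|)$. Trajectories starting in a given ball stay in a larger ball $B'$. Multiply $f$ and $\varphi$ by a cutoff function equal to one on $B'$. This does not change $V$ over the first ball, and our results then give verification functions over $B'$.

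## 3 Existence of verification functions

### 3.1 General case

For $\lambda\ge c$ define

$$V_\lambda(t,x)=\sup\big\{g(x)\ \big|\ g\in\mathcal K(\lambda e^{3\kappa(0,t)}),\ g\le V(t,\cdot)\big\},\qquad A_\lambda=\{(t,x)\mid V_\lambda(t,x)=V(t,x)\}.$$

**Theorem 3.1.** *Assume (A1) and let $\lambda\ge c$.*

*(i) $V_\lambda$ is a subsolution, $V_\lambda(1,\cdot)=\varphi$, and*

$$\|V_\lambda(t,\cdot)\|_{1,\omega}\le C\lambda,\qquad |V_\lambda(t,x)-V_\lambda(s,x)|\le7c\,\kappa(s,t).$$

*(ii) The sets $A_\lambda$ increase with $\lambda$. Their union is the set of $(t,x)$ such that $V(t,\cdot)$ has an $\omega$-subgradient at $x$. An optimal trajectory that starts in $A_\lambda$ stays there, and along it $\nabla_xV_\lambda(t,\bar x(t))=-\bar p(t)$.*

*(iii) If $\omega(r)=r$, then $0\le V-V_\lambda\le c^2/(4\lambda)$. Moreover, for every $t$ and every ball $B$ of radius one,*

$$\operatorname{meas}\{x\in B\mid(t,x)\notin A_\lambda\}\le\frac{3nc}{2\lambda}\operatorname{meas}B .$$

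Thus $V_\lambda$ is a verification function for all points of $A_\lambda$ at once.

### 3.2 Case of dynamics differentiable in time

Joint regularity in $(t,x)$ follows from an insertion theorem for subsolutions.

**Theorem 3.2.** *Assume (A2). Let $G^\pm:\mathbb R^{1+n}\to[-b,b]$ satisfy $G^-\in\mathcal K(b)$ and $-G^+\in\mathcal K(b)$. Suppose that some subsolution on $\mathbb R^{1+n}$, not necessarily continuous, lies between $G^-$ and $G^+$. Then there is a subsolution $\Phi$ on $[0,1]\times\mathbb R^n$ with*

$$G^-\le\Phi\le G^+,\qquad \|\Phi\|_{1,\omega}\le Cb .$$

For $f=0$ and time-independent $G^\pm$, this is Ilmanen's lemma for the modulus $\omega$, as in [16].

**Theorem 3.3.** *Assume (A2). For every $\lambda\ge c$ there is a subsolution $\Phi_\lambda\in\mathcal C^{1,\omega}([0,1]\times\mathbb R^n)$ with*

$$V_\lambda\le\Phi_\lambda\le V,\qquad \|\Phi_\lambda\|_{1,\omega}\le C\lambda .$$

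In particular $\Phi_\lambda=V$ on $A_\lambda$, and the estimates of Theorem 3.1 (iii) hold for $\Phi_\lambda$. We can now answer the question of the introduction.

**Corollary 3.4.** *Assume (A2) and let $(t_0,x_0)\in[0,1)\times\mathbb R^n$. This point has a verification function*

*(a) in $\mathcal C^{1,\omega}$ if and only if $V(t_0,\cdot)$ has an $\omega$-subgradient at $x_0$;*

*(b) of class $C^1$ if and only if $V(t_0,\cdot)$ is differentiable at $x_0$;*

*(c) in $\mathcal C^{1,1}$, when $\omega(r)=r$, if and only if $J^{2,-}_xV(t_0,x_0)\ne\emptyset$. For every $t_0$ this holds for almost every $x_0$.*

*Under (A1) alone, the same statements hold with regularity required in $x$ only.*

**Corollary 3.5.** *Assume (A2), with $f$ affine in $u$ and $U$ compact and convex. The point $(t_0,x_0)$ has a $C^1$ verification function if and only if all its optimal controls give the same $\bar p(t_0)$ in (1.2). This holds in particular if the optimal control is unique.*

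**Remark 3.6.** The regularity of $f$ in $x$ cannot be lowered. Take $\dot x_1=0$, $\dot x_2=\cos(\pi t)\gamma(x_1)$ with $\gamma(0)=0$, and $\varphi=x_2$. Then $V=x_2-\pi^{-1}\sin(\pi t)\gamma(x_1)$, so $V(0,\cdot)$ is linear. Any verification function for $(0,0)$ touches $V(\frac12,\cdot)$ from below at the origin. It cannot be differentiable if $\gamma=|x_1|$. If $\gamma=|x_1|^{1+\alpha}$ with $0<\alpha<1$, it cannot be $C^{1,\alpha'}$ for any $\alpha'>\alpha$.

### 3.3 Conditions at both endpoints

**Theorem 3.7.** *Assume (A2) and let $g_0,g_1\in\mathcal C^{1,\omega}(\mathbb R^n)$. There is a subsolution $\Phi\in\mathcal C^{1,\omega}([0,1]\times\mathbb R^n)$ with $\Phi(0,\cdot)=g_0$ and $\Phi(1,\cdot)=g_1$ if and only if $g_0(x(0))\le g_1(x(1))$ for every trajectory.*

For example, consider the cost $\varphi_1(x(0))+\varphi_2(x(1))$ with both endpoints free and $\varphi_i\in\mathcal C^{1,\omega}$. If $\mu$ is its infimum, the theorem applies with $g_0=\mu-\varphi_1$ and $g_1=\varphi_2$. This problem therefore always has a classical certificate.

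For fixed endpoints, let $L(t,x,u)$ be a scalar function satisfying the same assumptions as $f$. Set

$$\mathcal V(x_0,x_1)=\inf\Big\{\int_0^1L(t,x(t),u(t))\,dt\ \Big|\ (x,u)\text{ solves (1.1)},\ x(0)=x_0,\ x(1)=x_1\Big\}.$$

**Corollary 3.8.** *Assume (A2) for $f$ and $L$, and let $\mathcal V(x_0,x_1)<\infty$. Then $\mathcal V$ has an $\omega$-subgradient at $(x_0,x_1)$ if and only if some $\Phi\in\mathcal C^{1,\omega}([0,1]\times\mathbb R^n)$ satisfies*

$$\Phi_t+\langle\nabla_x\Phi,f\rangle+L\ge0\ \text{ for all }(t,x,u),\qquad \Phi(0,x_0)-\Phi(1,x_1)=\mathcal V(x_0,x_1).$$

No controllability is assumed. If $\mathcal V$ is lower semicontinuous, it has proximal subgradients on a dense subset of its domain [6, Ch. 1, Thm. 3.1]. The condition then holds on that subset.

## 4 Second-order adjoints and the limit of regularity

In this section (A1) holds with $\omega(r)=r$, and $\varphi$ and $f(t,\cdot,u)$ are of class $C^2$. Let $(\bar x,\bar u)$ be optimal for $(t_0,x_0)$, and let $W$ solve (1.3) with $W(1)=-\varphi''(\bar x(1))$. Both sensitivity relations of [11] pass to our verification functions.

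**Proposition 4.1.** *Every verification function $\Phi$ for $(t_0,x_0)$ satisfies*

$$(-\bar p(t),-W(t))\in J_x^{2,+}\Phi(t,\bar x(t)),\qquad t\in[t_0,1].$$

*Suppose that $(-\bar p(t_0),-W_0)\in J_x^{2,-}V(t_0,x_0)$, and let $W^-$ solve (1.3) with $W^-(t_0)=W_0$. Then, for all large $\lambda$,*

$$(-\bar p(t),-W^-(t))\in J_x^{2,-}V_\lambda(t,\bar x(t)),\qquad t\in[t_0,1].$$

*Under (A2) the same holds for $\Phi_\lambda$.*

Let $\bar U(t)$ be the set of maximizers of $\langle\bar p(t),f(t,\bar x(t),\cdot)\rangle$ on $U(t)$. As in [11], put

$$\bar D(t)=\operatorname{co}\big\{\big(f(t,\bar x(t),u)-f[t],\ f_x(t,\bar x(t),u)-f_x[t]\big)\ \big|\ u\in\bar U(t)\big\}.$$

The second-order maximality condition of [11, Thm. 3.1] says that, for a.e. $t$,

$$\langle M^T\bar p(t)+W(t)v,v\rangle\le0\qquad\text{for all }(v,M)\in\bar D(t).\tag{4.1}$$

A $C^2$ verification function forces a stronger relation, of the kind used in the sufficient conditions of Jacobson and Speyer [13].

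**Proposition 4.2.** *Assume also (A2). Let $\Phi$ be a $C^2$ verification function for $(t_0,x_0)$, and set $P(t)=-\Phi_{xx}(t,\bar x(t))$. Then $P\ge W$ and, for a.e. $t$,*

$$M^T\bar p(t)+P(t)v=0\qquad\text{for all }(v,M)\in\bar D(t).\tag{4.2}$$

Relation (4.2) can fail for an open set of initial states.

**Example 4.3.** Take $t_0=0$ and

$$\dot x_1=u_1+u_2,\qquad \dot x_2=(u_1-u_2)x_1,\qquad U=[0,1]^2,\qquad\varphi=x_2+x_1^2 .$$

The data may be cut off as in Remark 2.1. The $C^{1,1}$ function $\Phi^*=x_2+\frac12x_1|x_1|$ lies below $\varphi$. Its derivative along trajectories is $u_1(|x_1|+x_1)+u_2(|x_1|-x_1)\ge0$.

Let $x_0=(-\tau,\eta)$ with $0<\tau<1$ and $\eta\in\mathbb R$. Take $\bar u=(1,0)$ on $[0,\tau]$ and $\bar u=0$ afterwards. For $t\ge\tau$ we have $\bar x(t)=(0,\mu)$, where $\mu=\eta-\tau^2/2=\Phi^*(x_0)$. Hence $\bar u$ is optimal and $\Phi^*$ is a verification function.

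On $(\tau,1)$ we have $\bar p=(0,-1)$, $W=-\operatorname{diag}(2,0)$ and $\bar U=U$. The left side of (4.1) equals $-(u_1+u_2)(3u_1+u_2)$, which is negative for $u\neq0$. However, $u=(1,0)$ and $u=(0,1)$ give the same $v$ and opposite nonzero values of $M^T\bar p$. So (4.2) has no solution.

In fact, *no verification function $\Phi$ has a second-order Taylor expansion in $x$ at $\bar x(t)$ for any $t\in(\tau,1)$.* Let $h>0$ be small. The control $(0,1)$ steers $(0,\mu)$ to $(h,\mu-h^2/2)$ in time $h$. The control $(1,0)$ steers $(-h,\mu+h^2/2)$ to $(0,\mu)$ in time $h$. Since $\Phi=\mu$ along $\bar x$,

$$\Phi(t,h,\mu-h^2/2)\ge\mu\ge\Phi(t,-h,\mu+h^2/2).$$

The zero control shows that $\Phi(t,\cdot)\le\varphi$, with equality at $(0,\mu)$. The gradient in a Taylor expansion must therefore be $(0,1)$. The two inequalities then give $\Phi_{x_1x_1}\ge1$ and $\Phi_{x_1x_1}\le-1$, a contradiction.

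## 5 Semiconvex envelopes along flows

The class $\mathcal K(a)$ is convex and contains the constants. It is stable under translations of the variable, addition of constants, pointwise limits and finite-valued suprema.

Parts (a) and (b) of the next lemma are standard [5]. We give proofs to keep track of the constants. Put

$$\omega_1=\min(\omega,1),\qquad\Theta(z)=\int_0^{|z|}\omega_1(r)\,dr .$$

**Lemma 5.1.**

*(a) If a scalar or vector map $g$ satisfies $\|g'(x)-g'(y)\|\le a\,\omega(|x-y|)$, then $|\delta_{\theta,h}g|\le a\,e(\theta,h)$. In particular, for scalar $g$, $\|g\|_{1,\omega}\le a$ implies $\pm g\in\mathcal K(a)$.*

*(b) If $\pm g\in\mathcal K(a)$, then $g$ is $C^1$ and $|\nabla g(x)-\nabla g(y)|\le6a\,\omega(|x-y|)$.*

*(c) We have $\pm\Theta\in\mathcal K(3)$ and $\Theta(z)\ge\frac12|z|\,\omega_1(|z|)$.*

*(d) If $g$ is bounded below and has an $\omega$-subgradient at $x$, then some $\tilde g\in\mathcal C^{1,\omega}$ satisfies $\tilde g\le g$ and $\tilde g(x)=g(x)$.*

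*Proof.* Part (a) follows from the identity

$$\delta_{\theta,h}g(x)=\theta(1-\theta)\int_0^1\big[g'(x+s(1-\theta)h)-g'(x-s\theta h)\big]h\,ds .$$

For (b), mollification and Ascoli's theorem reduce the claim to smooth $g$. Put $R(x,y)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle$. Dividing the bound on $|\delta_{\theta,h}g|$ by $\theta$ and letting $\theta\to0$ gives $|R(x,x+h)|\le a|h|\omega(|h|)$. For $|h|=|x-y|=r$ we obtain

$$\langle\nabla g(y)-\nabla g(x),h\rangle=R(x,y+h)-R(x,y)-R(y,y+h)\le6ar\,\omega(r).$$

For (c), note that $\nabla\Theta(z)=\omega_1(|z|)z/|z|$. If $|z|\ge|z'|$ and $d=|z-z'|>0$, then

$$|\nabla\Theta(z)-\nabla\Theta(z')|\le\omega(d)+2\omega(|z|)\min(1,d/|z|)\le3\omega(d).$$

Now apply (a). The lower bound on $\Theta$ follows from the concavity of $\omega_1$.

For (d), take

$$\tilde g=\chi\cdot\big(g(x)+\langle q,\cdot-x\rangle-K\Theta(\cdot-x)\big)+(1-\chi)\inf g .$$

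Here $K$ is large, and $\chi$ is a smooth cutoff with values in $[0,1]$, equal to one near $x$ and supported in a small ball. $\square$

**Lemma 5.2.** *Assume (A1). If $g\in\mathcal K(a)$, then $g\circ X^u_{s,t}\in\mathcal K(ae^{3\kappa(s,t)})$ for every control $u$ and all $s,t$.*

*Proof.* Write $X=X^u_{s,t}$ and $\kappa=\kappa(s,t)$. Gronwall's lemma, applied to the variational equation, gives

$$\|X'\|\le e^\kappa,\qquad\|X'(x)-X'(y)\|\le(e^{2\kappa}-e^\kappa)\,\omega(|x-y|).$$

The second bound comes from comparison with $\dot y=y+e^{2\sigma}$, $y(0)=0$, in the time variable $\sigma=\kappa(s,\cdot)$. In particular $g\circ X$ is $ae^\kappa$-Lipschitz.

Let $x_1=x+(1-\theta)h$ and $x_2=x-\theta h$, so that $|X(x_1)-X(x_2)|\le e^\kappa|h|$. Using the semiconvexity of $g$, then its Lipschitz bound and Lemma 5.1 (a), we get

$$\begin{aligned}\theta g(X(x_1))+(1-\theta)g(X(x_2))&\ge g\big(X(x)+\delta_{\theta,h}X(x)\big)-ae^{2\kappa}e(\theta,h)\\&\ge g(X(x))-a(2e^{2\kappa}-e^\kappa)\,e(\theta,h).\end{aligned}$$

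Finally, $2e^{2\kappa}-e^\kappa\le e^{3\kappa}$. $\square$

The next proposition is the main step. Like Lemma 5.2, it holds on any compact time interval.

**Proposition 5.3.** *Assume (A1) on $[0,T]$. Let $w$ be a bounded subsolution with $-w(t,\cdot)\in\mathcal K(b)$ for all $t$. Fix $\lambda>0$, put $a(t)=\lambda e^{3\kappa(0,t)}$, and let $w_\lambda(t,\cdot)$ be the largest element of $\mathcal K(a(t))$ below $w(t,\cdot)$. Then $w_\lambda$ is a subsolution, and $-w_\lambda(t,\cdot)\in\mathcal K(b)$ for all $t$.*

*Proof.* The largest element exists because $\mathcal K(a(t))$ contains the constant $\inf w$ and is stable under suprema.

**Step 1.** Fix $t$ and write $g=w_\lambda(t,\cdot)$. Consider the functions

$$g(\cdot+h)-b|h|\qquad\text{and}\qquad\theta g(\cdot+(1-\theta)h)+(1-\theta)g(\cdot-\theta h)-b\,e(\theta,h).$$

Both belong to $\mathcal K(a(t))$. Both lie below $w(t,\cdot)$, since $g\le w(t,\cdot)$ and $-w(t,\cdot)\in\mathcal K(b)$. By maximality they lie below $g$. This says that $-g\in\mathcal K(b)$.

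**Step 2.** Let $s<t$, let $u$ be a control, and set $\tilde g(x)=w_\lambda(s,X^u_{t,s}(x))$. By Lemma 5.2, $\tilde g$ belongs to $\mathcal K(a(s)e^{3\kappa(s,t)})=\mathcal K(a(t))$. Since $w$ is a subsolution,

$$\tilde g(x)\le w(s,X^u_{t,s}(x))\le w(t,x).$$

Maximality gives $\tilde g\le w_\lambda(t,\cdot)$. This is the subsolution property. $\square$

## 6 Proofs of the existence theorems

### 6.1 Proof of Theorem 3.1

We have $V(t,\cdot)=\inf_u\varphi\circ X^u_{t,1}$. Lemmas 5.1 (a) and 5.2 therefore give $-V(t,\cdot)\in\mathcal K(c)$. Put $a(t)=\lambda e^{3\kappa(0,t)}$.

**Step 1: proof of (i).** By Proposition 5.3, $V_\lambda$ is a subsolution and $-V_\lambda(t,\cdot)\in\mathcal K(c)$. Also $V_\lambda(t,\cdot)\in\mathcal K(a(t))$ and $|V_\lambda|\le c$. Lemma 5.1 (b) gives the norm bound. Since $\varphi\in\mathcal K(a(1))$, we have $V_\lambda(1,\cdot)=\varphi$.

Let $s<t$ and $\kappa=\kappa(s,t)$. The subsolution property and the Lipschitz bound in $x$ give $V_\lambda(s,\cdot)\le V_\lambda(t,\cdot)+c\kappa$.

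For the other direction, each $\varphi\circ X^u_{t,1}$ is $c$-Lipschitz, so $V(t,\cdot)\le V(s,\cdot)+c\kappa$. Hence $e^{-3\kappa}V_\lambda(t,\cdot)-4c\kappa$ lies below $V(s,\cdot)$. It belongs to $\mathcal K(a(s))$, so it lies below $V_\lambda(s,\cdot)$. Thus $V_\lambda(t,\cdot)\le V_\lambda(s,\cdot)+7c\kappa$.

**Step 2: proof of (ii).** The functions $V_\lambda$ increase with $\lambda$. If $(t,x)\in A_\lambda$, then $\nabla_xV_\lambda(t,x)$ is an $\omega$-subgradient of $V(t,\cdot)$ at $x$. Conversely, if there is an $\omega$-subgradient, the function given by Lemma 5.1 (d) belongs to $\mathcal K(a(t))$ for large $\lambda$. Then $(t,x)\in A_\lambda$.

If $\bar x$ is optimal from $(t_0,x_0)\in A_\lambda$, then

$$V(t_0,x_0)=V_\lambda(t_0,x_0)\le V_\lambda(t,\bar x(t))\le V(t,\bar x(t))=V(t_0,x_0).$$

So $\bar x$ stays in $A_\lambda$. Moreover $V_\lambda(t,\cdot)\le\varphi\circ X^{\bar u}_{t,1}$ with equality at $\bar x(t)$. The gradient of the right side at that point is $-\bar p(t)$.

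**Step 3: proof of (iii).** Fix $t$ and write $a=a(t)$ and $g=V_\lambda(t,\cdot)$. Given $y$, let $\mu$ be the minimum of $V(t,\cdot)+a|\cdot-y|^2$, attained at some $x$. Since $V(t,\cdot)$ is $c$-Lipschitz, $\mu\ge V(t,y)-c^2/(4a)$. The function

$$\xi\mapsto\sup_{\eta}\big\{\mu-a|\xi+\eta-y|^2-c|\eta|\big\}$$

is $c$-Lipschitz and lies below $V(t,\cdot)$. It becomes convex after adding $a|\xi|^2$, so it belongs to $\mathcal K(a)$. Therefore

$$\mu-a|\cdot-y|^2\le g\le V(t,\cdot),$$

with equality throughout at $x$. Evaluating at $y$ proves the first estimate.

We also obtain $(t,x)\in A_\lambda$ and $y=T(x)$, where $T=\mathrm{Id}+\nabla g/(2a)$. In particular $|x-y|\le c/(2a)$. Since $-2a\,\mathrm{Id}\le g''\le2c\,\mathrm{Id}$ a.e., the map $T$ is $(1+c/a)$-Lipschitz.

The image of $E=\{x\in B\mid(t,x)\in A_\lambda\}$ under $T$ contains the ball concentric with $B$ of radius $1-c/(2a)$. Consequently

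$$\frac{\operatorname{meas}E}{\operatorname{meas}B}\ge\Big(\frac{1-c/(2a)}{1+c/a}\Big)^n\ge1-\frac{3nc}{2a}\ge1-\frac{3nc}{2\lambda}.\qquad\square$$

### 6.2 Proof of Theorem 3.2

We treat $z=(t,x)$ as the state of the autonomous system

$$\frac{dz}{ds}=(1,f(z,u)),\qquad s\in[0,2].\tag{6.1}$$

It satisfies (A1) with the constant $k'=k+1$. Denote its flows by $Z^u_{s,r}$, and define

$$w(s,z)=\inf\big\{G^+(Z^u_{s,r}(z))\ \big|\ u\text{ a control},\ s\le r\le2\big\}.$$

Concatenation of controls shows that $w$ is a subsolution for (6.1). Lemma 5.2 gives $-w(s,\cdot)\in\mathcal K(be^{6k'})$. Taking $r=s$ gives $w(s,\cdot)\le G^+$. If $w_0$ is the subsolution in the hypothesis, then

$$G^-(z)\le w_0(z)\le w_0(Z^u_{s,r}(z))\le G^+(Z^u_{s,r}(z)),$$

so $G^-\le w(s,\cdot)$.

Apply Proposition 5.3 with $\lambda=b$, and call the resulting subsolution $\widehat\Phi$. Since $G^-\in\mathcal K(b)$, maximality and Lemma 5.1 (b) give

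$$G^-\le\widehat\Phi(s,\cdot)\le G^+,\qquad\|\widehat\Phi(s,\cdot)\|_{1,\omega}\le Cb .$$

Both $w(s,\cdot)$ and the class $\mathcal K(be^{3k's})$ increase with $s$. Hence $\widehat\Phi$ is nondecreasing, and so measurable, in $s$.

It remains to remove $s$ without losing regularity. Fix a smooth $\rho\ge0$ with compact support in $(0,1)$ and integral one. For $t\in[0,1]$ set

$$\Phi(t,x)=\int_0^1\rho(\sigma)\,\widehat\Phi\big(t+\sigma,(t,x)\big)\,d\sigma=\int_0^2\rho(s-t)\,\widehat\Phi\big(s,(t,x)\big)\,ds .$$

The first expression shows that $G^-\le\Phi\le G^+$. The second shows that $\|\Phi\|_{1,\omega}\le Cb$, because no derivative falls on the variable $s$ of $\widehat\Phi$.

Finally, let $x(\cdot)$ be a trajectory of (1.1). For each $\sigma$, the curve $s\mapsto(s-\sigma,x(s-\sigma))$ is a trajectory of (6.1). So $t\mapsto\widehat\Phi(t+\sigma,(t,x(t)))$ is nondecreasing. Integrating in $\sigma$ shows that $\Phi$ is a subsolution. $\square$

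### 6.3 Proofs of Theorems 3.3 and 3.7

We need obstacles that take prescribed values on a time slice. For $g\in\mathcal C^{1,\omega}(\mathbb R^n)$ and $\tau\in[0,1]$, define on $\mathbb R^{1+n}$

$$S_\tau g(t,x)=\begin{cases}\inf_u g(X^u_{t,\tau}(x)),&t\le\tau,\\ \sup_u g(X^u_{t,\tau}(x)),&t\ge\tau.\end{cases}$$

Concatenation of controls shows that $S_\tau g$ is a subsolution. On $[0,1]\times\mathbb R^n$ we have $S_1\varphi=V$.

**Lemma 6.1.** *Assume (A2) and let $\|g\|_{1,\omega}\le b$. There are $G^\pm:\mathbb R^{1+n}\to[-b,b]$ with $G^-,-G^+\in\mathcal K(Cb)$ such that*

$$G^-\le S_\tau g\le G^+,\qquad G^\pm(\tau,\cdot)=g .$$

*Proof.* Fix $\zeta=(\tau,y)$ and $z=(t,x)$, and put $r=|z-\zeta|$. For any control and any $s$ between $t$ and $\tau$, the point $(s,X^u_{t,s}(x))$ lies within $(2+k)r$ of $\zeta$. Since $f$ is bounded and Lipschitz,

$$\Big|X^u_{t,\tau}(x)-x-\int_t^\tau f(\zeta,u(s))\,ds\Big|\le Cr\min(r,1)\le C\,\Theta(z-\zeta).$$

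Also $|g(y+h)-g(y)-\langle\nabla g(y),h\rangle|\le2b|h|\,\omega_1(|h|)$. Therefore, uniformly in $u$,

$$\Big|g(X^u_{t,\tau}(x))-g(y)-\langle\nabla g(y),x-y\rangle-\int_t^\tau\langle\nabla g(y),f(\zeta,u(s))\rangle\,ds\Big|\le C_1b\,\Theta(z-\zeta),$$

where $C_1$ depends only on $k$.

Take the infimum over $u$ if $t\le\tau$ and the supremum if $t\ge\tau$. In both cases $|S_\tau g-\ell_y|\le C_1b\,\Theta(\cdot-\zeta)$, with the same affine function

$$\ell_y(t,x)=g(y)+\langle\nabla g(y),x-y\rangle+(t-\tau)H(\tau,y,-\nabla g(y)).$$

Its gradient has norm at most $(1+k)b$. By Lemma 5.1 (c), the following functions have the required properties:

$$G^-=\max\Big\{-b,\ \sup_y\big[\ell_y-C_1b\,\Theta(\cdot-(\tau,y))\big]\Big\},\qquad G^+=\min\Big\{b,\ \inf_y\big[\ell_y+C_1b\,\Theta(\cdot-(\tau,y))\big]\Big\}.\qquad\square$$

*Proof of Theorem 3.3.* For $\tau\in[0,1]$ put $g_\tau=V_\lambda(\tau,\cdot)$. We claim that $S_\tau g_\tau\le S_1\varphi$ on $\mathbb R^{1+n}$. For $t\ge\tau$, this holds because $g_\tau\le S_1\varphi(\tau,\cdot)$ and $S_1\varphi$ is a subsolution. For $t\le\tau$, every control satisfies

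$$S_\tau g_\tau(t,x)\le V(\tau,X^u_{t,\tau}(x))\le\varphi(X^u_{t,1}(x)),$$

and we take the infimum over $u$.

Let $G^-_\tau$ be the lower function of Lemma 6.1 for $(g_\tau,\tau)$, and set $G^-=\sup_\tau G^-_\tau$. Let $G^+$ be the upper function for $(\varphi,1)$. Then $G^-\le S_1\varphi\le G^+$. By Theorem 3.1 (i), Theorem 3.2 applies with $b=C\lambda$.

The resulting subsolution satisfies $\Phi_\lambda(\tau,\cdot)\ge G^-_\tau(\tau,\cdot)=V_\lambda(\tau,\cdot)$ for every $\tau$. It also satisfies $\Phi_\lambda(1,\cdot)\le G^+(1,\cdot)=\varphi$, so $\Phi_\lambda\le V$. $\square$

*Proof of Theorem 3.7.* Necessity is immediate. Conversely, the hypothesis gives $S_0g_0\le S_1g_1$ on $[0,1]\times\mathbb R^n$. Hence the function $w$ equal to $S_0g_0$ for $t\le\frac12$ and to $S_1g_1$ for $t>\frac12$ is a subsolution on $\mathbb R^{1+n}$.

Let $b$ bound both norms $\|g_i\|_{1,\omega}$, and let $G_i^\pm$ be given by Lemma 6.1 for $(g_i,i)$, $i=0,1$. Choose a smooth $\chi:\mathbb R\to[0,2b]$ that vanishes for $t\le0$ and equals $2b$ for $t\ge\frac12$. Set

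$$G^-=\max\{G_0^--\chi(t),\ G_1^--\chi(1-t)\},\qquad G^+=\min\{G_0^++\chi(t),\ G_1^++\chi(1-t)\}.$$

Since $|w|\le b$, we have $G^-\le w\le G^+$. Moreover $G^\pm(i,\cdot)=g_i$ for $i=0,1$. Theorem 3.2, with a larger $b$, concludes the proof. $\square$

### 6.4 Proofs of the corollaries

*Proof of Corollary 3.4.* A verification function touches $V(t_0,\cdot)$ from below at $x_0$. This gives necessity in (a) and (c). In (b) it gives a Fréchet subgradient, and a semiconcave function is differentiable wherever it has one [5, Ch. 3].

Sufficiency in (a) and (c) follows from Theorems 3.1 (ii) and 3.3. The almost everywhere statement follows from Theorem 3.1 (iii).

For sufficiency in (b), let $q=\nabla_xV(t_0,x_0)$. The function

$$r\mapsto\sup_{0<|h|\le r}\frac{|V(t_0,x_0+h)-V(t_0,x_0)-\langle q,h\rangle|}{|h|}$$

is bounded and tends to zero with $r$. It is therefore bounded by a multiple of some modulus $\omega'$. The assumptions remain true for $\tilde\omega=(\omega+\omega')/2$, with larger constants, and $q$ is an $\tilde\omega$-subgradient. Apply (a) with $\tilde\omega$.

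Under (A1) alone, use $V_\lambda$ in place of $\Phi_\lambda$. $\square$

*Proof of Corollary 3.5.* We use Danskin's classical argument. Put $J(u,x)=\varphi(X^u_{t_0,1}(x))$. The set of controls is weak-$*$ sequentially compact. The state and variational equations are affine in $u$, so $J$ and $\nabla_xJ$ are jointly sequentially continuous. In particular optimal controls exist.

If $\bar u$ is optimal for $x_0$, then $J(\bar u,\cdot)$ touches $V(t_0,\cdot)$ from above at $x_0$, with gradient $-\bar p(t_0)$. So differentiability of $V(t_0,\cdot)$ at $x_0$ determines $\bar p(t_0)$.

Conversely, suppose that $\bar p(t_0)$ is the same for all optimal controls. Let $x_i\to x_0$, and let $u_i$ be optimal for $x_i$. Every cluster point of $(u_i)$ is optimal for $x_0$. Hence

$$V(t_0,x_i)-V(t_0,x_0)\ge J(u_i,x_i)-J(u_i,x_0)=-\langle\bar p(t_0),x_i-x_0\rangle+o(|x_i-x_0|).$$

Thus $V(t_0,\cdot)$ is differentiable at $x_0$. Now apply Corollary 3.4 (b). $\square$

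*Proof of Corollary 3.8.* If $\Phi$ exists, then $(\xi_0,\xi_1)\mapsto\Phi(0,\xi_0)-\Phi(1,\xi_1)$ touches $\mathcal V$ from below at $(x_0,x_1)$. This gives an $\omega$-subgradient.

Conversely, let $(q_0,q_1)$ be an $\omega$-subgradient, and put $\gamma_i(y)=\langle q_i,y\rangle-K\Theta(y)$. For $K$ large and $y_0,y_1$ in a small ball about the origin,

$$\mathcal V(x_0+y_0,x_1+y_1)\ge\mathcal V(x_0,x_1)+\gamma_0(y_0)+\gamma_1(y_1).$$

Replace $\gamma_i$ by $\chi\gamma_i-(1-\chi)R$, where $\chi$ is a cutoff supported in that ball and equal to one near the origin. Since $\mathcal V\ge-k$, the inequality holds for all $y_0,y_1$ once $R$ is large. We obtain $g_0,g_1\in\mathcal C^{1,\omega}$ such that $g_0(\xi_0)-g_1(\xi_1)\le\mathcal V(\xi_0,\xi_1)$ everywhere, with equality at $(x_0,x_1)$.

Add a scalar state $\nu$ with $\dot\nu=L$. Let $\beta$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Theorem 3.7 applies to the enlarged system with the data $\beta(g_i(x)+\nu)$, and gives a subsolution $\widehat\Phi(t,x,\nu)$.

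Along any trajectory, $\widehat\Phi$ lies between its initial and final values. So for some $R'$ it equals $0$ when $\nu\le-R'$ and $1$ when $\nu\ge R'$. Therefore

$$\Phi(t,x)=\int_{\mathbb R}\big(\widehat\Phi(t,x,\nu)-\beta(\nu)\big)\,d\nu$$

belongs to $\mathcal C^{1,\omega}$. The identity $\int(\beta(\nu+r)-\beta(\nu))\,d\nu=r$ gives $\Phi(i,\cdot)=g_i$ for $i=0,1$. Along a trajectory it also gives

$$\Phi(t,x(t))+\int_0^tL\,ds=\int_{\mathbb R}\Big(\widehat\Phi\Big(t,x(t),\nu+\int_0^tL\,ds\Big)-\beta(\nu)\Big)\,d\nu .$$

The right side is nondecreasing in $t$. Differentiating along constant controls yields the required inequality. $\square$

## 7 Proofs of the second-order relations

### 7.1 Proof of Proposition 4.1

We use a known description of the adjoints; see for instance [18]. Let $g\in C^2$ and $\tau\in[t_0,1]$, and put $g_t=g\circ X^{\bar u}_{t,\tau}$. Differentiate the identity $g_t(X^{\bar u}_{\tau,t}(y))=g(y)$ once and twice in $y$ at $\bar x(\tau)$, and then in $t$. This shows that $-\nabla g_t(\bar x(t))$ and $-g_t''(\bar x(t))$ solve the differential equations in (1.2) and (1.3).

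For the first claim, take $g=\varphi$ and $\tau=1$. Then $\Phi(t,\cdot)\le g_t$ with equality at $\bar x(t)$, which gives the superjet.

For the second, [4, Prop. 2.6] gives a $C^2$ function $g\le V(t_0,\cdot)$ with $g(x_0)=V(t_0,x_0)$ and derivatives $(-\bar p(t_0),-W_0)$ at $x_0$. After a cutoff as in Lemma 5.1 (d), we may assume that $g\in\mathcal C^{1,1}$. Then $g\le V_\lambda(t_0,\cdot)$ for all large $\lambda$.

Take $\tau=t_0$. The subsolution property gives $g_t\le V_\lambda(t,\cdot)\le V(t,\cdot)$, with equality at $\bar x(t)$. This yields the subjet of $V_\lambda$. It is also a subjet of $\Phi_\lambda$, since $V_\lambda\le\Phi_\lambda\le V$. $\square$

### 7.2 Proof of Proposition 4.2

Proposition 4.1 gives $\nabla_x\Phi(t,\bar x(t))=-\bar p(t)$ and $P\ge W$. For fixed $t$ and $u\in U$, the function

$$\sigma_u(x)=\Phi_t(t,x)+\langle\nabla_x\Phi(t,x),f(t,x,u)\rangle$$

is nonnegative and $C^1$. Since $\Phi$ is constant along $\bar x$, we have $\sigma_{\bar u(t)}(\bar x(t))=0$ for a.e. $t$.

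For such $t$ and for $u\in\bar U(t)$, let $(v,M)$ be the corresponding element of $\bar D(t)$. Then $\sigma_u(\bar x(t))=-\langle\bar p(t),v\rangle\le0$. So $\sigma_u$ and $\sigma_{\bar u(t)}$ both attain their minimum at $\bar x(t)$, and

$$0=\nabla(\sigma_u-\sigma_{\bar u(t)})(\bar x(t))=-P(t)v-M^T\bar p(t).$$

This relation is linear in $(v,M)$, so it extends to all of $\bar D(t)$. $\square$
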